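# An Approximation Scheme for Planar Random Fields with Doubling Label Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum *a posteriori* estimation for a random field with $n$ variables on a planar graph, with arbitrary non-negative unary potentials and edge weights. Suppose that the pairwise potentials are multiples of a label metric of doubling dimension $\kappa$ and aspect ratio $\Phi$. We give a deterministic algorithm that achieves a multiplicative bound of $1+\varepsilon$ in time $(n\Phi)^{O(\kappa/\varepsilon)}$. For bounded $\kappa$ and polynomial $\Phi$, this is a polynomial-time approximation scheme. It covers the truncated linear metric when the number of labels is at most a constant times the truncation factor $M$, as well as $\ell_p$ distances on label grids of fixed dimension. The main ingredient is a planar separator theorem that allows the labels along a separator to be approximated using $O(\kappa)$ bits per portal. The algorithm also handles truncated quadratic potentials, with a further factor of $\sqrt M$ in the exponent. Some loss is unavoidable here: for two-dimensional labels, a bound of $M^{1/2-\gamma}$ is NP-hard for every $\gamma>0$, even on a grid with unit weights.

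**Keywords:** truncated convex models, metric labeling, planar graphs, multiplicative bounds, approximation schemes

## 1. Introduction

Many tasks in low-level vision are solved by minimizing an energy that adds a data cost for each pixel to a smoothness cost for each pair of neighbors. For truncated convex smoothness costs, Kumar, Veksler and Torr (2011) showed that graph cuts attain the guarantees known for the linear programming (LP) relaxation: $2+\sqrt2$ in the truncated linear case and $O(\sqrt M)$ in the truncated quadratic case.

These guarantees hold on every graph, and in that generality they cannot be brought arbitrarily close to 1 unless P = NP (Dahlhaus et al., 1994). However, all the experiments of Kumar et al. use 4-connected grids, on which the best methods return very similar energies. This suggests asking whether near-optimal labelings can be *guaranteed* on such graphs. The difficult regime is the one that motivates range moves, where labels are numerous and a good labeling varies gradually through many of them.

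In this work, we obtain a multiplicative bound of $1+\varepsilon$ on every planar graph. The unary potentials and edge weights need only be non-negative. The exponent of the running time depends on the *dimension* of the label metric instead of the number of labels $h$. We therefore obtain a polynomial-time approximation scheme (PTAS) for each of the following models, with $h$ unbounded:

- The truncated linear metric with $h=O(M)$.
- The $\ell_p$ distance on a grid of vector labels of fixed dimension, as in optical flow or color restoration.
- The circular distance, as used for phases and orientations.

For truncated linear models with unbounded $h/M$, the running time is only quasi-polynomial. For truncated quadratic models the exponent also grows with $\sqrt M$, and we prove that no PTAS exists for two-dimensional labels unless P = NP. The results are theoretical, and the longer proofs appear in the Appendix.

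## 2. Related Work

Convex potentials on linearly ordered labels can be minimized exactly (Ishikawa, 2003). For other models on general graphs, the standard guarantees are as follows:

- For the Potts model, a bound of 2 (Boykov et al., 2001; Kleinberg and Tardos, 2002).
- For truncated linear and truncated quadratic models, bounds of $2+\sqrt2$ and $O(\sqrt M)$ (Chekuri et al., 2005; Kumar et al., 2011).
- For arbitrary metrics, a bound of $O(\log h)$ (Kleinberg and Tardos, 2002; Fakcharoenphol et al., 2004).

Planarity alone does not help with general potentials, which remain inapproximable with three labels (Li et al., 2016). Cutting a planar graph into simple pieces gives approximation schemes for *maximizing* non-negative potentials (Jung and Shah, 2007; Fox-Epstein et al., 2015). For minimization, that approach incurs an error proportional to the total edge weight, which may far exceed the optimal energy. A PTAS is known for planar multiway cut (Bateni et al., 2012), which has no general unary potentials.

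The closest work concerns embeddings of planar metrics into graphs of small treewidth with expected distortion $1+\varepsilon$. Cohen-Addad et al. (2023) obtained polylogarithmic treewidth, and Chang et al. (2025) reduced it to $O(\log^3 n)$ for fixed $\varepsilon$. Combined with the duality between distances and capacities (Räcke, 2008; Andersen and Feige, 2009), such embeddings lead to a running time of $h^{\mathrm{polylog}\,n}$ for planar metric labeling. Even logarithmic treewidth would give only $h^{O(\log n)}$. We use the same duality and remove both the $\log n$ and the $\log h$ factors from the exponent when $\kappa$ is bounded.

Several other ingredients are borrowed. Portals follow Arora (1998), and the coding of successive differences goes back to Kolmogorov and Tikhomirov (1959). The separator proof uses greedily chosen balls (Mettu and Plaxton, 2003), region growing (Leighton and Rao, 1999) and the minimal-cycle argument of Alon et al. (1994). The hardness proof uses the grid tiling idea of Marx (2007).

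| Model on a planar graph | Bound listed above | Our time for a bound of $1+\varepsilon$ |
|---|---|---|
| Truncated linear | $2+\sqrt2$ | $(nh)^{O(\log(2+h/M)/\varepsilon)}$ |
| $\ell_p$ on a $c$-dimensional label grid | $O(\log h)$ | $(nh)^{O(c/\varepsilon)}$ |
| Truncated quadratic | $O(\sqrt M)$ | $(nh)^{O(\sqrt M\log(2+h/\sqrt M)/\varepsilon)}$ |
| Any metric of aspect ratio $\Phi$ | $O(\log h)$ | $(n\Phi)^{O(\log h/\varepsilon)}$ |

Table 1: Consequences of Theorem 1, for $M\ge1$.

## 3. Preliminaries

Logarithms are to base 2. Running times omit a factor polynomial in the bit length of the input, which is rational.

### 3.1 Random Field

Let $G=(\mathcal V,\mathcal E)$ be a simple planar graph with $n\ge3$ vertices, called variables, and $m$ edges. A labeling $f$ gives each variable one of $h\ge 2$ labels. Its energy is

$$Q(f)=\sum_{a\in\mathcal V}\theta_a(f(a))+\sum_{(a,b)\in\mathcal E}\theta_{ab}(f(a),f(b)).$$

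We write $f^*$ for a minimizer. An algorithm has multiplicative bound $1+\varepsilon$ if its output always satisfies $Q(f)\le(1+\varepsilon)Q(f^*)$.

### 3.2 Label Metrics

Let $d$ be a metric on the labels, scaled so that its smallest non-zero value is 1. Its largest value $\Phi$ is the *aspect ratio*.

**Definition 1:** The *doubling dimension* is the least $\kappa\ge1$ such that, for every $t$, each set of labels of diameter at most $2t$ is covered by at most $2^\kappa$ sets of diameter at most $t$.

Repeated halving gives the following *packing bound*. For $R\ge1$, a ball of radius $Rt$ contains at most $(4R)^\kappa$ labels whose pairwise distances exceed $t$. In particular, $h\le(8\Phi)^\kappa$.

The metric $\min\{|i-j|,M\}$ has $\kappa\le\log(2+2h/M)$. Subsets of a $c$-dimensional normed space have $\kappa=O(c)$.

### 3.3 Regular Potentials

A function $\theta$ of two labels is *$w$-Lipschitz* if

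$$|\theta(i,j)-\theta(i',j')|\le w\,\big(d(i,i')+d(j,j')\big).$$

**Definition 2:** The pairwise potentials are *$\Lambda$-regular*, for $\Lambda\ge1$ and given weights $w_{ab}\ge0$, if each $\theta_{ab}$ is $\Lambda w_{ab}$-Lipschitz and satisfies $\theta_{ab}(i,i)=0$ and $\theta_{ab}(i,j)\ge w_{ab}d(i,j)$.

Metric potentials $w_{ab}d(i,j)$ are 1-regular. Truncated quadratic potentials equal $w_{ab}d(i,j)^2$ for $d(i,j)=\min\{|i-j|,\sqrt M\}$, and are $2\sqrt M$-regular.

## 4. Why Relative Labels?

Our main result is the following.

**Theorem 1:** Suppose that $G$ is planar, the unary potentials are non-negative and the pairwise potentials are $\Lambda$-regular. For every $\varepsilon\in(0,1]$, a multiplicative bound of $1+\varepsilon$ can be achieved deterministically in time $(n\Phi)^{O(\kappa\Lambda/\varepsilon)}$.

The algorithm splits the graph recursively and lets the two sides interact only through a few *portals*. With $\psi$ portals per split, each level of the recursion loses about a $1/\psi$ fraction of the energy. We therefore take $\psi$ of order $\varepsilon^{-1}\log n$. Enumerating all $h^\psi$ labelings of the portals would be too slow.

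Instead, each portal receives a *tolerance*, which specifies how accurately its label must be known. Suppose that consecutive portals have comparable tolerances, and that their labels typically differ by a constant multiple of the tolerance. Given one approximate label, there are then only $2^{O(\kappa)}$ choices for the next, and polynomially many choices in total. The main work is to find such portals in a planar graph whose weights vary arbitrarily.

We will derive Theorem 1 from an additive statement.

**Theorem 2:** Let $G$ be a planar triangulation with integer weights $1\le w_e\le w_{\max}$, and let each pairwise potential $\theta_e$ be $w_e$-Lipschitz. For $\eta\in(0,1)$, put $N=nw_{\max}/\eta$. In time $(N\Phi)^{O(\kappa/\eta)}$ we can find a labeling $f$ such that, for every labeling $f'$,

$$Q(f)\le Q(f')+\eta\sum_{(a,b)\in\mathcal E}w_{ab}\,d(f'(a),f'(b)).$$

Until the proof of Theorem 1, we work in the setting of Theorem 2. For a sufficiently large absolute constant $C_0$, define

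$$\psi=\lceil C_0\eta^{-1}\log N\rceil,\qquad L=\psi^2N^5,\qquad W=\sum_e w_e\le3N.$$

## 5. The Decomposition

The decomposition depends on a probability distribution $q$ over $\mathcal E$, which is chosen in §6.3. Replace each edge $e$ by a path with

$$\ell_e=\lceil L(q_e+1/m)/w_e\rceil \tag{1}$$

edges. Call the resulting plane graph $X$, and write $\operatorname{dist}$ for its unweighted shortest-path distance. Note that $\sum_e w_e\ell_e\le3L$.

### 5.1 Subproblems

A *subproblem* $P$ has a set of *terminals*, each located at a vertex of $X$. A terminal is either a variable of the random field or an auxiliary variable called a *portal*. Several terminals may share a location.

The subproblem also has a set of *demands*, at most one for each $e\in\mathcal E$. The demand for $e$ has weight $w_e$ and follows a directed walk in $X$ from one terminal to another. We write $\operatorname{vol}(P)$ for the sum of weight times length over the demands.

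The portals form an ordered list $\Pi(P)$. Each portal $p$ has a tolerance $\tau(p)\ge1$. Each portal except the first also has a *reference* $\pi(p)$, which is earlier in the list. We define

$$\lambda(p)=\operatorname{dist}(p,\pi(p))+\tau(\pi(p)),\qquad \beta(p)=A+\log\big(1+\lambda(p)/\tau(p)\big),$$

where $A$ is an absolute constant. For the first portal, $\beta(p)=A$. We call $\beta(p)$ the *price* of $p$, and write $B(P)$ for the total price.

The root subproblem contains all the variables and no portals. Its demand for $e=(a,b)$ follows the subdivided edge from $a$ to $b$.

### 5.2 The Separator

**Lemma 1:** There is an absolute constant $C\ge1$ with the following property. Let $P$ have at most $\psi^2$ portals. Give its terminals non-negative masses that sum to 1, each at most $2/3$. In time polynomial in the sizes of $X$ and $P$, we can divide the terminals into two sides of mass at most $2/3$ and find between 1 and $C\psi$ new portals $p_1,p_2,\dots$, with tolerances $1\le\tau_i=O(L)$, such that:

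1. $\operatorname{dist}(p_i,p_{i-1})+\tau_{i-1}\le C\tau_i$ for all $i>1$.
2. Each demand with ends on different sides is assigned a portal $p_i$ within distance $C\tau_i$ of its walk. The sum $\Delta(P)$ of weight times assigned tolerance satisfies
$$\Delta(P)\le C\big(\operatorname{vol}(P)/\psi+\psi W\big).$$
3. If $p,p'\in\Pi(P)$ lie on different sides, then $\operatorname{dist}(p,p_i)+\tau_i\le C(1+\operatorname{dist}(p,p'))$ for some $i$.

(Proof in Appendix A.)

### 5.3 Tree Construction

A subproblem containing at most one variable of the random field is a leaf. Any other subproblem is split by Lemma 1. If $B(P)\le20C'\psi$, for an absolute constant $C'$, we spread the mass equally over these variables. Otherwise we spread it over the portals in proportion to their prices. Each side yields a child, as follows.

- **Terminals.** The child receives the terminals of its side and a copy of every new portal. Its list begins with the new portals, followed by the inherited portals in their old order.
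- **Tolerances.** An inherited tolerance $\tau$ becomes $\max\{1,\tau/2\}$.
- **References.** The reference of $p_i$ is $p_{i-1}$. An inherited portal keeps its reference if that lies on the same side, and otherwise uses the portal supplied by Lemma 1(3). The old first portal refers to $p_1$.
- **Demands.** A demand with both ends on one side passes to that child. For any other demand, we insert an *excursion*, which follows a shortest path from the walk to the assigned portal and back. We then cut the walk at that portal and give one half to each child.

**Lemma 2:** For suitable $A$ and $C'$, the hypotheses of Lemma 1 hold at every split. The tree has depth $O(\log n)$ and $O(n^4)$ nodes, and every node has $B(P)=O(\psi)$ (Proof in Appendix B).

### 5.4 Loads

For each node $P$, let $Y(P)$ be the sum of $w_e\tau(p)$ over all its demands $e$ and all their ends $p$ that are portals. We define a *load* $\chi$ on the edges of $X$ by adding two kinds of contributions:

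- Each excursion of a demand of weight $w_e$ adds $2w_e$ to every edge of its shortest path.
- For each node $P$, each portal $p$ other than the first adds $4Y(P)/(|\Pi(P)|\lambda(p))$ to every edge of a shortest path from $p$ to $\pi(p)$.

**Lemma 3:** $\sum_u\chi(u)\le\eta L/4$, where $u$ ranges over the edges of $X$ (Proof in Appendix C).

For each $e\in\mathcal E$, let $u_e$ be an edge of least load on the path replacing $e$. A demand for $e$ is *principal* if its walk contains the traversal of $u_e$ inherited from the root. When a principal demand is cut, exactly one half is principal.

## 6. The Algorithm

### 6.1 Guides

A *guide* for $P$ is a labeling of its portals. We will enumerate only a small family of guides. For a labeling $F$ of the vertices of $X$, define

$$\sigma_P(F)=\frac1{|\Pi(P)|}\sum_{p}\frac{d(F(p),F(\pi(p)))}{\lambda(p)},$$

where the sum omits the first portal. If $P$ has no portals, its only guide is empty and $\sigma_P=0$.

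**Lemma 4:** For each node $P$, we can list in time $(N\Phi)^{O(\kappa/\eta)}$ a family $\mathcal G(P)$ of guides with the following property. For every $F$, some $g\in\mathcal G(P)$ satisfies

$$d(g(p),F(p))\le2\tau(p)\,\sigma_P(F)\quad\text{for all }p\in\Pi(P).$$

(Proof in Appendix D.)

### 6.2 The Dynamic Program

If the ends of a demand for $e$ have labels $i$ and $j$, its cost is $\theta_e(i,j)$ when it is principal and $w_ed(i,j)$ otherwise. The energy of a subproblem is the sum of its unary potentials and demand costs. Portals have no unary potentials, so the energy of the root is $Q$.

We compute a value $\operatorname{val}(P,g)$ for each $g\in\mathcal G(P)$. At a leaf, it is the least energy with the portals labeled by $g$. At a node with children $P_1$ and $P_2$,

$$\operatorname{val}(P,g)=\min_{g_1\in\mathcal G(P_1),\,g_2\in\mathcal G(P_2)}\big[\operatorname{val}(P_1,g_1)+\operatorname{val}(P_2,g_2)+\operatorname{mis}(g,g_1,g_2)\big].$$

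The mismatch $\operatorname{mis}$ is a sum over the demands $e$ of $P$. Each portal end $p$ that passes to $P_i$ contributes $w_ed(g(p),g_i(p))$. If the demand is cut at a new portal $p$, it also contributes $w_ed(g_1(p),g_2(p))$.

**Lemma 5:** The labeling $f$ recovered from the dynamic program satisfies, for every labeling $f'$,

$$Q(f)\le Q(f')+\sum_{e=(a,b)}\chi(u_e)\,d(f'(a),f'(b)).$$

(Proof in Appendix E.)

### 6.3 Multiplicative Bounds

It remains to choose $q$ so that no edge is persistently overloaded. The complete algorithm is as follows.

**Initialization.** Let $q$ be uniform.

**Iteration.** Repeat $T=\lceil m\log m\rceil$ times:

- Build the decomposition for $q$ and run the dynamic program.
- Set $x_e=4\chi(u_e)/(\eta mw_e)$, multiply each $q_e$ by $1+x_e$, and normalize.

**Termination.** Return the labeling of least energy found.

**Proof of Theorem 2:** By the choice of $u_e$, we have $\sum_e\ell_e\chi(u_e)\le\sum_u\chi(u)$. Equation (1) and Lemma 3 then give

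$$\sum_e(q_e+1/m)\,x_e\le1/m.$$

Hence $0\le x_e\le1$ and $\sum_eq_ex_e\le1/m$ in every iteration. Let $x_e^t$ be the value in iteration $t$. Since $2^x\le1+x$ on $[0,1]$, every edge $e$ satisfies

$$2^{\sum_tx_e^t}\le\sum_{e'}\prod_t(1+x_{e'}^t)\le m(1+1/m)^T.$$

Thus $\sum_tx_e^t\le\log m+2T/m\le3T/m$, so the average of $\chi(u_e)$ over the iterations is at most $\eta w_e$. Averaging Lemma 5 proves the inequality. The running time follows from Lemmas 1, 2 and 4. ∎

**Proof of Theorem 1:** If $\Lambda/\varepsilon>n$, exhaustive search takes time $h^n\le(8\Phi)^{\kappa\Lambda/\varepsilon}$. We therefore assume $\Lambda/\varepsilon\le n$. A labeling of zero energy is constant on each component of the edges of positive weight, so we can find one if it exists.

Otherwise, we try the polynomially many powers of two in the possible range of energies and keep the best result. Consider the value $\Omega$ with $Q(f^*)\le\Omega<2Q(f^*)$.

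Whenever $w_e>4\Omega$, replace $w_e$ by $4\Omega$ and $\theta_e$ by $4\Omega d$. The new energy $Q'$ is at most $Q$. Moreover, $Q'(f)=Q(f)$ whenever $Q'(f)<4\Omega$, because every modified edge then has equal labels at its ends.

Triangulate $G$ using edges of zero weight and zero potential. Put

$$\nu=\Omega/(3n\Phi),\qquad \hat w_e=\lfloor\Lambda w_e/\nu\rfloor+1=O(\Lambda n\Phi).$$

The pairwise potentials of $Q'/\nu$ are $\hat w_e$-Lipschitz, and

$$\nu\sum_{(a,b)}\hat w_{ab}\,d(f^*(a),f^*(b))\le\Lambda Q(f^*)+\Omega\le3\Lambda Q(f^*).$$

Theorem 2 with $\eta=\varepsilon/(3\Lambda)$ yields $f$ with $Q'(f)\le(1+\varepsilon)Q(f^*)<4\Omega$. Hence $Q(f)=Q'(f)$. Finally, $N$ is polynomial in $n\Phi$. ∎

## 7. A Limit for Truncated Quadratic Models

The dependence on $\Lambda$ in Theorem 1 cannot be made polynomial unless P = NP, even when $\kappa=O(1)$.

**Theorem 3:** Consider 4-connected grids with labels $\{0,\dots,2S\}^2$, non-negative unary potentials and pairwise potentials $\min\{\|i-j\|_2^2,M\}$, where $M=S^2$ is part of the input. For fixed $\varepsilon>0$, a multiplicative bound of $(1+\varepsilon)\sqrt M$ is achievable in polynomial time. For fixed $\gamma\in(0,1/2)$, achieving $M^{1/2-\gamma}$ is NP-hard (Proof in Appendix F).

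## 8. Concluding Remarks

**Summary.** Metric labeling on planar graphs has a PTAS whenever the label metric has bounded doubling dimension and polynomial aspect ratio. No convexity of the unary potentials and no uniformity of the weights is required. The separator of Lemma 1 controls both the number of portals and the information needed to describe their labels.

**Discussion.** The polynomial has a large degree, and we do not propose the algorithm as a practical replacement for graph cuts. Two cases of the problem of Kumar et al. are not settled here. For truncated linear models with unbounded $h/M$, our scheme is quasi-polynomial. For truncated quadratic models with scalar labels and unbounded $M$, Theorem 1 is not polynomial and Theorem 3 does not apply.

## Appendix A. Proof of Lemma 1

Any partition of the terminals into parts of mass at most $2/3$ can be merged into two sides of mass at most $2/3$. It therefore suffices to find such parts.

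Suppose first that one vertex $x$ carries mass greater than $2/3$. Make each terminal at $x$ a part, and group the others by the components of $X-x$. Every walk between different parts visits $x$, so a single portal at $x$ with tolerance 1 has all three properties. From now on, every vertex carries mass at most $2/3$.

### A.1 Heights

Let $c(u)$ be the total weight of the demands traversing the edge $u$, counted with multiplicity. Put $U=\operatorname{vol}(P)/\psi^2+W$. For each vertex $x$, define

$$\mu(x)=\frac1U\sum_{u\ni x}c(u)+\psi^2\cdot(\text{mass at }x)+(\text{number of portals at }x).$$

The total of $\mu$ lies between 1 and $4\psi^2$. Let $r(x)$ be the least radius for which the closed ball around $x$ has $\mu$-measure at least 1.

Scan the vertices by increasing $r$, and select a vertex if its ball is disjoint from those already selected. The selected vertices are called *sites*. There are at most $4\psi^2$ of them, and every $x$ is within $2r(x)$ of one. Define the *height*

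$$\delta(x)=1+\operatorname{dist}(x,\text{sites})\le1+2r(x). \tag{2}$$

Fix a shortest-path forest rooted at the sites. The root of the tree containing $x$ is its *home*.

### A.2 Rings

Regard $X$ as drawn on the sphere. Let $2^J$ be the least power of two exceeding the number of its vertices. In each face, add an apex of height $2^J$ and join it to all the vertices of the face. Extend $\delta$ linearly over the resulting triangles.

For $0\le j<J$, the interval $(2^j,2^{j+1})$ contains $2^j$ values in $\mathbb Z+\frac12$. Let $t_j$ be the one whose crossing edges in $X$ have least total $c$. An edge of $X$ crosses at most one such value, so

$$\sum_j2^j\sum_{u\text{ crosses }t_j}c(u)\le\operatorname{vol}(P)\le\psi^2U. \tag{3}$$

Each level set $\{\delta=t_j\}$ is a union of disjoint simple closed curves, called *rings*. Add the points where rings cross edges as new vertices, called *ring points*, and add the ring segments as edges. Triangulate the remaining polygons by diagonals. This gives a simple triangulation $\mathcal T$.

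A ring point inherits the home of the lower end of its edge. An apex has an arbitrary site as its home.

**Property 1:** Adjacent vertices $y,z$ of $\mathcal T$ have heights within a factor of 4, and their homes are at distance $O(\delta(y))$.

Indeed, no level $t_j$ lies strictly between their heights. If one of them is an apex, both heights are at least half the diameter of $X$. Otherwise their homes are among those of two adjacent vertices of $X$, one of which has height at most $\delta(y)$.

### A.3 Colors

Give each edge of $X$ the larger height of its two ends. Extend the forest to a spanning tree by adding edges in order of increasing height. The added edges, called *connectors*, define a tree on the sites. We use heights as lengths in this tree. Sites joined by a connector of height $H$ are at distance at most $2H$ in $X$.

Let $X_j$ be the subgraph of $X$ induced by the heights below $t_j$. Its components correspond to those formed by the connectors of height below $t_j$.

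Root the latter components, and delete each connector whose depth interval meets a randomly shifted copy of $2^j\mathbb Z$. A connector of height $H$ is deleted with probability at most $H/2^j$. Fix a shift with at most the expected number of deletions, and call the remaining components the *colors* of level $j$. Vertices of $X_j$ and ring points of level $j$ take the color of their home.

Sites of one color are within distance $2^{j+2}$ of each other, and each color induces a connected subgraph of $X_j$. If a component $K$ of $X_j$ has $n_K$ colors, then

$$\sum_j\sum_K(n_K-1)\le\sum_{\text{connectors}}\ \sum_{j:\,2^{j+1}>H}H/2^j=O(\psi^2). \tag{4}$$

Consider a ring $R$ of level $j$ with $n_R$ colors. The lower ends of consecutive edges crossed by $R$ are equal or adjacent. They therefore all lie in one component $K$ of $X_j$, which is on one side of $R$. Since colors are connected and disjoint, no two colors appear around $R$ in the pattern $A,B,A,B$. It follows that $R$ has at most $2n_R-2$ color changes.

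The rings belonging to $K$ bound disjoint discs on their sides away from $K$. The bipartite incidence graph of these rings and the colors of $K$ is therefore planar. Applying Euler's formula to the rings with $n_R\ge3$ gives $\sum_R(n_R-2)\le2(n_K-1)$. By (4), all rings with at least three colors have $O(\psi^2)$ color changes in total.

### A.4 Costs

A ring point $y$ of level $j$ on an edge $u$ of $X$ has *charge* $b(y)=2^jc(u)/U$. Other ring points have charge 0. By (3), the total charge is at most $\psi^2$. We give each edge $yz$ of $\mathcal T$ a cost in $[0,1]$:

- An undivided edge of $X$ costs $1/\min\{\delta(y),\delta(z)\}$.
- A ring edge whose ends have the same color costs $\min\{1,b(y)+b(z)\}$.
- Every other edge costs 1.

A ring is *long* if its total cost exceeds 4, and *short* otherwise.

**Property 2:** The long rings have total cost $O(\psi^2)$.

A ring costs at most twice its charge plus its number of color changes. This proves the claim for rings with at least three colors. Any other ring has at most two changes, so if it is long, it costs at most four times its charge.

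**Property 3:** Every vertex of $\mathcal T$ has a path of strictly decreasing height to a site. The ring points cut this path into portions of cost at most 5.

To see this, descend to a vertex of $X$ and follow the forest. Between the levels $t_{j+1}$ and $t_j$, the path uses at most two edges incident to ring points, and at most $3\cdot2^j$ edges of cost at most $2^{-j}$. The portions above the highest level and below the lowest satisfy the same bound.

### A.5 A Cheap Balanced Cycle

Let $k=C_1\psi$ for a large absolute constant $C_1$. We claim that $\mathcal T$ has a cycle of cost at most $k$ with mass at most $2/3$ strictly on each side.

Call a closed disc *admissible* if its boundary is a cycle of cost at most $k$ and the mass outside it is at most $2/3$. The complement of one face is admissible. While the mass strictly inside our disc exceeds $2/3$, we shrink it by one of two steps. Let $\Gamma$ be its boundary.

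- Suppose that a path in the disc joins two vertices of $\Gamma$ more cheaply than both boundary arcs. Passing to a subpath, we may assume that it meets $\Gamma$ only at its ends. It divides the disc into two discs with boundary cost at most $k$. One of them has mass greater than $1/3$ and is admissible.
- Suppose that $\Gamma$ costs at most $k-2$. Take an inner triangle along $\Gamma$. If its third vertex is not on $\Gamma$, remove the triangle. Otherwise one of its sides is a chord, along which we divide the disc as before.

Each step reduces the number of triangles. It remains to show that one of the steps always applies. Suppose that neither does.

Divide $\Gamma$ into four consecutive sides, each of cost at least $k/4-2$. Since there are no shortcuts, any path in the disc between opposite sides costs at least $k/4-2$. For $i=1,2$, let $\varphi_i(y)$ be the least cost of a path in the disc from $y$ to side $i$.

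Fix multiples $\alpha_1,\alpha_2$ of 100 in $[100,k/8]$. There is a walk $Z_1$ from side 2 to side 4 on which $\varphi_1\in[\alpha_1,\alpha_1+1]$. To obtain it, interpolate $\varphi_1$ linearly and take a level set slightly above $\alpha_1$. This set separates side 1 from side 3, so it contains an arc from side 2 to side 4. The upper ends of the edges crossed by the arc form $Z_1$. Similarly, there is a walk $Z_2$ from side 1 to side 3 on which $\varphi_2\in[\alpha_2,\alpha_2+1]$. The two walks share a vertex $v$.

The *box* of $(\alpha_1,\alpha_2)$ consists of the vertices in the disc with $|\varphi_i-\alpha_i|\le40$ for both $i$. Boxes are disjoint from each other and from $\Gamma$. A path of cost at most 20 that starts within 20 of $(\alpha_1,\alpha_2)$ in both coordinates stays in the box.

Call a ring *central* if it is short, lies in the box and meets both $Z_1$ and $Z_2$. Its vertices are within 5 of $(\alpha_1,\alpha_2)$ in both coordinates. Follow the descending path from $v$ to a site $s$. Let $y$ be its last vertex that equals $v$ or lies on a central ring. Within a further cost of 5, the path reaches either $s$ or a non-central ring $R$. There are three cases.

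*Case I: The path reaches $s$.* Then the box contains a site. This happens for $O(\psi^2)$ boxes.

*Case II: $R$ is long.* Following $R$, we find edges of total cost at least 1 within the box. By Property 2, this happens for $O(\psi^2)$ boxes.

*Case III: $R$ is short.* Then $R$ lies in the box. The descending path crosses it exactly once, so it separates $v$ from $s$. It does not separate $v$ from $\Gamma$, since it would then meet $Z_1$ and $Z_2$ and be central. Hence $R$ separates $s$ from $\Gamma$.

Suppose that two boxes in Case III yield the same site. Their rings are disjoint and nested, so we may assume that the other ring $R'$ separates $R$ from $\Gamma$. Through $y$, the ring $R$ is joined within its own box to each of $Z_1$ and $Z_2$. Both walks reach $\Gamma$, so $R'$ meets both. This forces the two boxes to have the same coordinates, a contradiction. Thus Case III also happens for $O(\psi^2)$ boxes.

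There are $\lfloor k/800\rfloor^2$ boxes, which is impossible for large $C_1$. This proves the claim.

### A.6 Portals

Let $\Gamma$ be the balanced cycle. Break its vertex sequence greedily into $O(\psi)$ consecutive stretches, each of internal cost at most $1/16$. Every stretch is a path in $X$, a monochromatic part of a ring, or a single vertex.

For each stretch, with first vertex $y$, create a portal at the home of $y$ with tolerance $\tau=\delta(y)$. A stretch in $X$ has at most $\tau/15$ edges, because a path of $l$ edges from $y$ costs at least $l/(\tau+l)$. Within any stretch, therefore, heights are $\Theta(\tau)$ and homes are within distance $O(\tau)$. Together with Property 1, this proves (1).

We next choose edges of $X$ to cut. To *isolate* a vertex $x$ means to cut the boundary edges of a ball around it, chosen as follows.

- If $\delta(x)<8$, use radius 0. The demands crossing the boundary have weight at most $W\le U$.
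- Otherwise, (2) shows that the ball of radius $\lfloor\delta(x)/4\rfloor$ has $\mu$-measure less than 1. The radii from $\lfloor\delta(x)/8\rfloor$ to $\lfloor\delta(x)/4\rfloor$ give at least $\delta(x)/8$ disjoint boundaries. Choose one with total $c$ at most $8U/\delta(x)$.

For a stretch in $X$, isolate its first vertex. The ball contains the whole stretch. For a stretch consisting of one ring point on an edge of $X$, isolate the lower end of that edge. For a ring stretch with at least two vertices, cut the edges of $X$ carrying its points. These points have total charge at most $1/16$. The remaining stretches need no cuts.

In every case, the demands crossing the cut edges of a stretch have total weight $O(U/\tau)$. The ends of these edges have height $\Omega(\tau)$ and lie within distance $O(\tau)$ of the portal.

Now consider a component of $X$ after the cuts. If it meets one of the balls, it lies in that ball, so it is a single vertex or has mass less than $1/\psi^2$. Otherwise it is disjoint from $\Gamma$. In both cases its mass is at most $2/3$, and we use the components as parts.

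Assign each separated demand to the portal of a cut edge on its walk. Then $\Delta(P)=O(\psi U)$, which proves (2).

Finally, suppose that portals $p$ and $p'$ are separated. A shortest path between them contains a cut edge, with an end $x$. By (2) in §A.1 and the definition of $\mu$,

$$\delta(x)\le1+2r(x)\le1+2\operatorname{dist}(x,p)\le1+2\operatorname{dist}(p,p').$$

The portal of that edge has tolerance $O(\delta(x))$ and lies within $O(\delta(x))$ of $x$. This proves (3). ∎

## Appendix B. Proof of Lemma 2

Set $A=10\log(2C)$. All distances and tolerances are $O(L)$, so every price is at most $\psi$ when $C_0$ is large.

Consider an inherited portal other than the old first one. By Lemma 1(3), its value of $\lambda$ grows by a factor of at most $C$. Its tolerance falls by a factor of at most 2. Its price thus grows by at most $\log(2C)=A/10$, that is, by a factor of at most $1.1$.

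By Lemma 1(1), each new portal has price $O(1)$. Choose $C'\ge1$ so that the new portals and the old first portal have total price at most $C'\psi$.

If $B(P)\le20C'\psi$, each child has price at most $23C'\psi$. If $20C'\psi<B(P)\le23C'\psi$, we balance the prices, and each child has price at most

$$\big(1.1\cdot\tfrac23\cdot23+1\big)C'\psi<20C'\psi.$$

Hence $B(P)\le23C'\psi\le\psi^2$ throughout, which also bounds the number of portals. Under either choice of masses, no terminal has mass greater than $2/3$.

At least every second split along a branch reduces the number of variables by a factor of $2/3$. The depth is therefore at most $2\log_{3/2}n+2$, and there are $O(n^4)$ nodes. ∎

## Appendix C. Proof of Lemma 3

Let $D=\sum_P\Delta(P)$. The excursions contribute a total load of at most $2CD$. The nodes at any one depth therefore have total volume at most $3L+2CD$. Summing Lemma 1(2) over the tree gives

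$$D=O\Big(\frac{(L+D)\log n}{\psi}+\psi Wn^4\Big).$$

Since $\psi Wn^4\le3L/\psi$ and $\psi\ge C_0\log n$, we obtain $D=O(L\log n/\psi)$.

An inherited tolerance $\tau$ becomes at most $(\tau+1)/2$, and each demand has two ends. Hence the children of $P$ satisfy

$$Y(P_1)+Y(P_2)\le Y(P)/2+W+2\Delta(P).$$

At the root, $Y=0$. Summing over the tree gives $\sum_PY(P)=O(D+Wn^4)$.

Because $\operatorname{dist}(p,\pi(p))\le\lambda(p)$, the second kind of load totals at most $4\sum_PY(P)$. The whole load is thus $O(L\log n/\psi)$, which is at most $\eta L/4$ for large $C_0$. ∎

## Appendix D. Proof of Lemma 4

Write $\Pi=\Pi(P)$. For each required $t>0$, fix a maximal set $\mathcal N_t$ of labels with pairwise distances greater than $t$. Every label is within $t$ of $\mathcal N_t$.

A non-zero value of $\sigma_P(F)$ lies between $\Omega(1/(\psi L))$ and $\Phi$. Rounding it up to a power of two gives one of $O(\log(N\Phi))$ values $\sigma$.

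Let $\mathcal G(P)$ contain the constant guides. Also include every guide $g$ for which there are such a $\sigma$ and integers $k_p\ge0$, with $\sum_pk_p\le2|\Pi|$, satisfying

$$g(p)\in\mathcal N_{\sigma\tau(p)},\qquad d\big(g(p),g(\pi(p))\big)\le\sigma\big(\tau(p)+(1+k_p)\lambda(p)\big).$$

The second condition is omitted for the first portal.

There are at most $2^{3|\Pi|}$ choices of the integers and $h$ choices of the first label. By the packing bound, each later label has at most

$$\big[4(1+k_p)(1+\lambda(p)/\tau(p))\big]^\kappa$$

choices. The product of these numbers is $2^{O(\kappa B(P))}=N^{O(\kappa/\eta)}$. Choosing the labels in order lists the family in the required time.

Now fix $F$. If $\sigma_P(F)=0$, then $F$ is constant on the portals and is itself a guide. Otherwise choose $\sigma$ with $\sigma_P(F)\le\sigma<2\sigma_P(F)$. Let $g(p)$ be a point of $\mathcal N_{\sigma\tau(p)}$ nearest to $F(p)$, and put

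$$k_p=\big\lceil d(F(p),F(\pi(p)))/(\sigma\lambda(p))\big\rceil.$$

Then $\sum_pk_p\le2|\Pi|$. The triangle inequality and $\tau(\pi(p))\le\lambda(p)$ show that $g\in\mathcal G(P)$. Its error at $p$ is at most $\sigma\tau(p)$, as required. ∎

## Appendix E. Proof of Lemma 5

We first show that $Q(f)$ is at most the value at the root. Every demand cost is $w_e$-Lipschitz. If a demand is cut into two halves, then for all labels $i,j,k,k'$,

$$\operatorname{cost}(i,j)\le\operatorname{cost}_1(i,k)+w_ed(k,k')+\operatorname{cost}_2(k',j).$$

For a non-principal demand this is the triangle inequality. For a principal demand it follows from the Lipschitz condition. The energy of a node is therefore at most the energies of its children plus the mismatch, and the claim follows by induction.

We next bound the value at the root. Extend $f'$ to a labeling $F$ of $X$ by switching from $f'(a)$ to $f'(b)$ across $u_e$, for each $e=(a,b)$. Put $z(u_e)=d(f'(a),f'(b))$, and $z(u)=0$ on all other edges. The distance between the $F$-labels at the ends of any walk is at most its $z$-length.

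At every node, use the guide that Lemma 4 provides for $F$. The weighted error of this guide over the portal ends of $P$ is at most $2\sigma_P(F)Y(P)$. Comparing each guide with $F$, this error is counted at most twice: once in the mismatch at the parent, and once in the mismatch or leaf energy of $P$. The root value is thus at most

$$\sum_{\text{leaves}}(\text{energy under }F)+4\sum_P\sigma_P(F)Y(P). \tag{5}$$

The leaf demands for $e$ concatenate to the subdivided edge with all its excursions inserted. Exactly one of them is principal. By the Lipschitz condition, their total cost under $F$ is at most $\theta_e(f'(a),f'(b))$ plus $w_e$ times the $z$-length of those excursions. The first term of (5) is therefore at most $Q(f')$ plus the inner product of $z$ with the first kind of load.

In the second term, bound each distance in $\sigma_P(F)$ by the $z$-length of the chosen path from $p$ to $\pi(p)$. This gives the inner product of $z$ with the second kind of load. Hence (5) is at most $Q(f')+\sum_u\chi(u)z(u)$. ∎

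## Appendix F. Proof of Theorem 3

The metric $d(i,j)=\min\{\|i-j\|_2,S\}$ has $\kappa=O(1)$ on these labels and satisfies $d\le d^2\le Sd$. Applying Theorem 1 with pairwise potentials $d$ gives the upper bound.

For the lower bound, we reduce from 3-coloring a graph $H$ with vertices $0,\dots,r-1$. Put $S=(18r^2)^{\lceil1/\gamma\rceil}$ and take a square grid of side $3rS$. Let *band* $i$ consist of the coordinates $3Si,\dots,3Si+S-1$. The label of pixel $(x,y)$ has unary potential 0 if it obeys the following rules, and $S^3$ otherwise:

- If $y$ lies in a band, its first component belongs to $\{0,S,2S\}$.
- If $x$ lies in a band, its second component belongs to $\{0,S,2S\}$.
- If $y$ lies in band $i$ and $x$ in band $j$, its components are equal when $i=j$, and different when $ij$ is an edge of $H$.

Suppose that $H$ has a proper coloring with colors $0,1,2$. There is a 1-Lipschitz integer function $\phi$, with values in $[0,2S]$, that equals $S$ times the color of $i$ on band $i$. The labeling $f(x,y)=(\phi(y),\phi(x))$ obeys all the rules and pays at most 1 per edge. Its energy is at most $18r^2S^2$.

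Suppose instead that $H$ is not 3-colorable. A labeling that breaks a rule has energy at least $S^3$, so consider one that obeys them. Fix $t\in\{0,\dots,S-1\}$, and take the rows and columns with coordinates $3Si+t$. If the first component were constant along each of these rows, and the second along each of these columns, their values would properly color $H$. Some edge in these rows or columns therefore costs $S^2$. Different values of $t$ use disjoint edges, so the energy is again at least $S^3$.

The ratio between the two cases is at least $S/(18r^2)\ge S^{1-\gamma}>M^{1/2-\gamma}$. ∎
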